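\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}

\title{Time-inconsistent stopping \& equilibrium existence:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite absorbing Markov chain and a payoff that is non-linear in an expected reward, Christensen and Lindensj\"o proved that an equilibrium stopping strategy exists whenever the best responses form intervals. We obtain their theorem, under the same assumptions, by applying Brouwer's theorem to one explicit map. The proof needs no continuity of the expected rewards in the strategy, no closed graph argument and no set-valued fixed point theorem. The same map gives existence on countable state spaces.
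\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a Markov chain on $E$, and suppose that an agent in state $x$ values a stopping time $\tau$ at
\begin{equation}\label{payoff}
J_\tau(x):=\E_x(f(X_\tau))+g\big(\E_x(h(X_\tau))\big),
\end{equation}
where $f,h:E\to\R$ and $g:\R\to\R$. When $g$ is non-linear, agents in different states may disagree about how to stop. Following Strotz \cite{Strotz}, one then looks for an equilibrium: a rule that no agent wants to change, given that all later agents follow it.

Christensen and Lindensj\"o \cite{CL} developed the discrete time equilibrium theory for \eqref{payoff}. We take their existence theorem \cite[Theorem 4.3]{CL} to be the main result of that paper, and we give a simpler proof of it. The idea is to let each agent compare the best payoff available by raising the probability of stopping with the best payoff available by lowering it. The difference is continuous. When it vanishes, the current probability lies between two best responses.

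Section \ref{sec:lit} reviews earlier existence proofs and Section \ref{sec:problem} sets up the model. Section \ref{sec:existence} contains the theorem and its complete proof, which uses nothing that comes after it. Section \ref{sec:countable} applies the argument to countable state spaces, and Section \ref{sec:discussion} compares it with the original. The appendix shows that Brouwer's theorem can in turn be deduced from the existence theorem.

\subsection{Equilibrium existence \& related literature}\label{sec:lit}

Three kinds of existence proof are relevant here.

\medskip\noindent\textbf{Best response correspondences}: The proof in \cite{CL}, which is the only earlier proof of the theorem that we know of, applies Kakutani's theorem to the best response correspondence. This route is also taken for time-inconsistent control in \cite{HZ} and for Dynkin games in \cite{CLN}.

\medskip\noindent\textbf{Regularization}: For time-inconsistent Markov decision processes, \cite{BHWZ,CW} add an entropy term, find a fixed point of the resulting single-valued map, and then pass to the limit as the added term vanishes.

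\medskip\noindent\textbf{Explicit continuous maps}: Nash \cite{Nash} derived equilibrium existence for finite games directly from Brouwer's theorem. Maps for concave and quasi-concave games are given in \cite{Gean,BC}. The hypothesis of \cite{CL} is weaker than quasi-concavity, since it concerns only global maximizers and allows other local maxima.

\section{Problem formulation}\label{sec:problem}

The model is that of \cite{CL}. The chain $X=\{X_n\}_{n\geq0}$ is time-homogeneous and $E$ is finite. The variables $Y_0,Y_1,\dots$ are uniform on $[0,1]$ and independent of each other and of $X$.

\begin{assumption}\label{ass:g}
The function $g$ is continuous.
\end{assumption}

\begin{assumption}\label{ass:abs}
From every state, $X$ can reach some absorbing state.
\end{assumption}

\begin{definition}[Mixed stopping strategies]
A strategy is a vector $\p\in[0,1]^E$. Its stopping time is $\tau_\p:=\inf\{n\geq0:Y_n\leq p_{X_n}\}$.
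\end{definition}

We combine the two rewards into $r:=(f,h):E\to\R^2$, and read $r(X_\tau)$ as $\lim_n r(X_n)$ on $\{\tau=\infty\}$. For $q\in[0,1]$ and $v:E\to\R^2$ put
\begin{align*}
u(a,b)&:=a+g(b), & v_\p(x)&:=\E_x(r(X_{\tau_\p})),\\
T_x(q,v)&:=q\,r(x)+(1-q)\E_x(v(X_1)), & K(x,q,\p)&:=u(T_x(q,v_\p)).
\end{align*}
Thus $J_{\tau_\p}(x)=u(v_\p(x))$, while $K(x,q,\p)$ is the payoff from stopping now with probability $q$ and following $\p$ afterwards.

\begin{definition}[Equilibrium]
A strategy $\p$ is an equilibrium if $J_{\tau_\p}(x)\geq K(x,q,\p)$ for all $x\in E$ and $q\in[0,1]$.
\end{definition}

Under $\p$, the chain started at $x$ is stopped at once with probability $p_x$. Otherwise the same rule starts afresh from $X_1$. Since $Y_0$ is independent of everything else, the Markov property gives
\begin{equation}\label{firststep}
v_\p(x)=T_x(p_x,v_\p).
\end{equation}
Hence $J_{\tau_\p}(x)=K(x,p_x,\p)$, and $\p$ is an equilibrium exactly when
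\begin{equation}\label{eq}\tag{Eq}
p_x\in\Gamma_x(\p):=\operatorname*{arg\,max}_{q\in[0,1]}K(x,q,\p)\quad\text{for all }x\in E.
\end{equation}
In other words, the equilibria are the fixed points of $\Gamma:=\prod_x\Gamma_x$.

\section{A fixed point problem and the existence result}\label{sec:existence}

We use Brouwer's theorem \cite{Brouwer}: every continuous map of a non-empty compact convex subset of a Euclidean space into itself has a fixed point.

\begin{theorem}[{\cite[Theorem 4.3]{CL}}]\label{thm:main}
If $\Gamma_x(\p)$ is an interval for every strategy $\p$ and every $x\in E$, then $\Gamma$ has a fixed point, that is, an equilibrium exists.
\end{theorem}

\begin{proof}
Let $V$ be the set of functions from $E$ to the convex hull of $r(E)$ that agree with $r$ at the absorbing states. For $(\p,v)$ in the non-empty compact convex set $[0,1]^E\times V$, put
\[
L_x:=\max_{0\leq q\leq p_x}u(T_x(q,v)),\qquad R_x:=\max_{p_x\leq q\leq1}u(T_x(q,v)),
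\]
and define $(\p',v')$ by
\begin{equation}\label{map}
p'_x:=\pi(p_x+R_x-L_x),\qquad v'(x):=T_x(p_x,v),
\end{equation}
where $\pi(t)$ is the point of $[0,1]$ nearest to $t$. Then $v'\in V$, because $v'(x)$ is an average of $r(x)$ and values of $v$, and equals $r(x)$ if $x$ is absorbing. Replacing $q$ by $q\wedge p_x$ and $q\vee p_x$, respectively, expresses $L_x$ and $R_x$ as maxima over $q\in[0,1]$ of uniformly continuous functions of $(q,\p,v)$. So the map \eqref{map} is continuous, and it has a fixed point $(\p,v)$.

\emph{(i) We have $v=v_\p$.} Subtracting \eqref{firststep} from $v(x)=T_x(p_x,v)$ shows that $d:=|v-v_\p|$ satisfies $d(x)\leq\E_x(d(X_1))$. If $d$ is maximal at $x$, it is therefore maximal at every state reachable from $x$. One of these states is absorbing, and there $v=r=v_\p$. Hence $d=0$.

\emph{(ii) We have $L_x=R_x$ for every $x$.} If $R_x>L_x$, then $p_x<1$ by the definition of the two maxima, and so $p'_x>p_x$. If $R_x<L_x$, then likewise $p_x>0$ and $p'_x<p_x$. Both contradict $\p'=\p$.

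By (i) and (ii), $K(x,\cdot,\p)$ has the same maximum over $[0,p_x]$ as over $[p_x,1]$. The interval $\Gamma_x(\p)$ thus meets both sets, and so it contains $p_x$. This is \eqref{eq}.
\end{proof}

\begin{corollary}[{\cite[Corollary 4.4]{CL}}]\label{cor:concave}
An equilibrium exists for every concave $g$.
\end{corollary}

\begin{proof}
Here $u$ is concave and $T_x$ is affine in $q$. So $K(x,\cdot,\p)$ is concave, and its maximizers form an interval.
\end{proof}

\begin{remark}[Interpretation]
The function $v$ is a forecast of the expected rewards. In \eqref{map}, each agent moves the stopping probability towards the side with the better payoff under this forecast, and the forecast is updated by one step. The forecast has to be correct only at the fixed point. This is why we never need to know how $v_\p$ depends on $\p$.
\end{remark}

\section{An application to countable state spaces}\label{sec:countable}

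An extension to countable $E$ is anticipated, without proof, in \cite[Remark 2.10]{CL}. It follows from the same map with another choice of $V$. We use Tychonoff's theorem \cite{Tych}, by which Brouwer's theorem holds for non-empty compact convex subsets of any Hausdorff locally convex space.

\begin{theorem}
Let $E$ be countable. In place of Assumption \ref{ass:abs}, suppose for every $x$ that $r(X_n)$ converges $\mathbb{P}_x$-a.s.\ and that $\E_x(\sup_n|r(X_n)|)<\infty$. Then Theorem \ref{thm:main} and Corollary \ref{cor:concave} remain true.
\end{theorem}

\begin{proof}
Inequalities, extrema and absolute values are here taken componentwise. Put
\[
a(x):=\E_x\Big(\inf_n r(X_n)\Big),\quad b(x):=\E_x\Big(\sup_n r(X_n)\Big),\quad V:=\{v:a\leq v\leq b\}.
\]
Then $r$ and all $v_\p$ belong to $V$. By the Markov property, $a(X_n)$ and $b(X_n)$ are integrable, \eqref{firststep} still holds, and
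\begin{equation}\label{tails}
\E_x(a(X_n))=\E_x\Big(\inf_{k\geq n}r(X_k)\Big),\qquad
\E_x(b(X_n))=\E_x\Big(\sup_{k\geq n}r(X_k)\Big).
\end{equation}
The case $n=1$ gives $a(x)\leq\E_x(v(X_1))\leq b(x)$ for $v\in V$, so \eqref{map} maps $[0,1]^E\times V$ into itself. This convex set is compact and metrizable in the product topology. On it, $v\mapsto\E_x(v(X_1))$ is continuous by dominated convergence. Hence \eqref{map} is continuous as before, and it has a fixed point $(\p,v)$.

Iterating the inequality in (i), and using \eqref{tails} and dominated convergence, we get
\[
d(x)\leq\E_x(d(X_n))\leq\E_x\big(b(X_n)-a(X_n)\big)\longrightarrow0.
\]
So $v=v_\p$. The remaining steps are unchanged.
\end{proof}

\section{Discussion and relation to the literature}\label{sec:discussion}

Both our proof and that of \cite{CL} start from \eqref{firststep}. The original then expands the expected rewards as infinite series along the paths of $X$ and deduces their continuity in $\p$ \cite[Lemma A.2]{CL}. From this it infers that $\Gamma$ has a closed graph, and it concludes with Kakutani's theorem, which is usually derived from Brouwer's by a further approximation argument. The proof of Theorem \ref{thm:main} replaces all of these steps by the map \eqref{map} and the observations (i) and (ii). It involves no series and no approximating sequence.

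Several ingredients are borrowed. Treating continuation values as unknowns is familiar from stochastic games, see e.g.\ \cite{Taka}, and is also done in \cite{CW}. The truncation $\pi$ is the usual device for deducing the Poincar\'e--Miranda theorem \cite{Miranda} from Brouwer's. Step (i) is the classical maximum principle; a version of its conclusion is proved by a series expansion in \cite[Lemma A.3]{CL} and used there for the verification theorem. We have not seen the difference $R_x-L_x$ used elsewhere. It is what lets a single continuous map work under the interval hypothesis alone.

The proof is still non-constructive. The appendix shows that Corollary \ref{cor:concave}, for the single function $g(y)=-|y|$, implies Brouwer's theorem in every dimension by an elementary argument. In this sense the one topological result used in Section \ref{sec:existence} cannot be avoided.

\begin{remark}
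We do not reprove the stability result \cite[Theorem 5.4]{CL}, which needs a further hypothesis. It asserts that, for strictly convex $g$, every small perturbation of an equilibrium has a best response that is an equilibrium with the original value function. Let $X$ move from state $1$ to $2$ or $3$ with equal probabilities, from $2$ to $3$, and from $3$ to the absorbing state $4$. Take $f=0$, $h=(0,-1,1,0)$, $g(y)=y^2$ and $\p=(0,0,1,1)$. At $x=1,2,3$ the payoff $K(x,q,\p)$ equals $(1-q)^2$, $(1-2q)^2$ and $q^2$, so $\p$ is an equilibrium with value $1$ at state $1$. If $p_3$ is lowered slightly, every best response stops surely at $2$ and $3$, and therefore has value $0$ at state $1$. The case $\Gamma_x(\p)=\{0,1\}$, which occurs at $x=2$, is missing from the proof in \cite{CL}. The existence theorem is unaffected.
\end{remark}

\appendix
\section{Technical results}

Here we take Corollary \ref{cor:concave} for $g(y)=-|y|$ as given and deduce Brouwer's theorem from it. We first obtain Nash's theorem for two-player games.

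\begin{lemma}\label{lem:nash}
For real $n\times n$ matrices $A$ and $B$ there are probability vectors $\mu,\nu$ such that $\mu$ is supported on the maximizers of $i\mapsto(A\nu)_i$ and $\nu$ on the minimizers of $j\mapsto(B\mu)_j$.
\end{lemma}

\begin{proof}
After adding a constant, we may assume that all entries are at least $2$. Let $\varepsilon>0$ be small and take states $s_0,\dots,s_n,t_0,\dots,t_n$, with $s_0$ and $t_0$ absorbing. For $i,j\geq1$, the chain moves from $s_i$ to $t_j$ with probability $\varepsilon A_{ij}$, and to $s_0$ with the remaining probability. It moves from $t_j$ to $s_i$ with probability $\varepsilon B_{ji}$, and to $t_0$ with the remaining probability.

We write rewards in the coordinates $(f-h,f+h)$, in which $u$ is the minimum of the two coordinates. Choose
\begin{align*}
r(s_0)&=(0,2), & r(s_i)&=\big(\varepsilon(2\textstyle\sum_jA_{ij}-1),\,3\big),\\
r(t_0)&=(2,0), & r(t_j)&=\big(1,\,\varepsilon(2\textstyle\sum_iB_{ji}+1)\big).
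\end{align*}
Let $\p$ be an equilibrium, and put $\mu^\varepsilon_i:=p_{s_i}$ and $\nu^\varepsilon_j:=p_{t_j}$. Uniformly in $q$,
\[
T_{s_i}(q,v_\p)=(0,2+q)+O(\varepsilon),\qquad T_{t_j}(q,v_\p)=(2-q,0)+O(\varepsilon).
\]
So $K$ is given by the first coordinate at $s_i$ and by the second at $t_j$, and is affine in $q$. By \eqref{firststep}, the same estimates give $v_\p(s_i)=(0,2+\mu_i^\varepsilon)+O(\varepsilon)$ and $v_\p(t_j)=(2-\nu_j^\varepsilon,0)+O(\varepsilon)$. The slopes of $K$ at $s_i$ and $t_j$ are therefore
\[
\varepsilon\big((A\nu^\varepsilon)_i-1\big)+O(\varepsilon^2)\quad\text{and}\quad
\varepsilon\big(1-(B\mu^\varepsilon)_j\big)+O(\varepsilon^2).
\]
By \eqref{eq}, any limit point $(\mu,\nu)$ as $\varepsilon\to0$ satisfies
\begin{align*}
(A\nu)_i>1&\Rightarrow\mu_i=1, & (A\nu)_i<1&\Rightarrow\mu_i=0,\\
(B\mu)_j<1&\Rightarrow\nu_j=1, & (B\mu)_j>1&\Rightarrow\nu_j=0.
\end{align*}
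If some $\mu_i=1$, then $B\mu\geq2$, so $\nu=0$ and hence $\mu=0$, a contradiction. Thus $A\nu\leq1$. This gives $\nu\leq1/2$ and hence $B\mu\geq1$. It follows that $A\nu=1$ on the support of $\mu$ and $B\mu=1$ on the support of $\nu$. Moreover, $B\mu\geq1$ gives $\mu\neq0$, and then $\nu\neq0$. Normalizing $\mu$ and $\nu$ finishes the proof.
\end{proof}

The last step adapts the imitation game argument of McLennan and Tourky \cite{MT}.

\begin{proposition}
Lemma \ref{lem:nash} implies Brouwer's theorem.
\end{proposition}

\begin{proof}
Let $F$ be a continuous self-map of a non-empty compact convex set $D\subset\R^m$, and let $z_1,\dots,z_n\in D$ be a $\delta$-net of $D$. Apply the lemma to $A_{ij}=-|z_i-F(z_j)|^2$ and $B_{ji}=|z_j-z_i|^2$, and consider the points $y:=\sum_j\nu_jF(z_j)$ and $z:=\sum_i\mu_iz_i$ of $D$. Up to additive constants,
\[
(A\nu)_i=-|z_i-y|^2\quad\text{and}\quad(B\mu)_j=|z_j-z|^2.
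\]
Hence $\mu_i>0$ implies $|z_i-y|\leq\delta$, so that $|z-y|\leq\delta$. Similarly $\nu_j>0$ implies $|z_j-z|\leq\delta$, so that $|z_j-y|\leq2\delta$. Thus $|y-F(y)|\leq\omega(2\delta)$, where $\omega$ is the modulus of continuity of $F$. Any limit point of $y$ as $\delta\to0$ is a fixed point of $F$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHWZ}
E.~Bayraktar, Y.-J. Huang, Z.~Wang, and Z.~Zhou.
\emph{Relaxed equilibria for time-inconsistent Markov decision processes}.
arXiv:2307.04227, 2023.

\bibitem{BC}
R.~A. Becker and S.~K. Chakrabarti.
\emph{Satisficing behavior, Brouwer's fixed point theorem and Nash equilibrium}.
Economic Theory, 26:63--83, 2005.

\bibitem{Brouwer}
L.~E.~J. Brouwer.
\emph{\"Uber Abbildung von Mannigfaltigkeiten}.
Mathematische Annalen, 71:97--115, 1911.

\bibitem{CW}
F.~Cao and Z.~Wang.
\emph{Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration}.
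arXiv:2608.20811, 2026.

\bibitem{CL}
S.~Christensen and K.~Lindensj\"o.
\emph{Time-inconsistent stopping, myopic adjustment \& equilibrium stability: with a mean-variance application}.
arXiv:1909.11921, 2019.

\bibitem{CLN}
S.~Christensen, K.~Lindensj\"o, and B.~A. Neumann.
\emph{Markovian randomized equilibria for general Markovian Dynkin games in discrete time}.
arXiv:2307.13413, 2023.

\bibitem{Gean}
J.~Geanakoplos.
\emph{Nash and Walras equilibrium via Brouwer}.
Economic Theory, 21:585--603, 2003.

\bibitem{HZ}
Y.-J. Huang and Z.~Zhou.
\emph{Strong and weak equilibria for time-inconsistent stochastic control in continuous time}.
arXiv:1809.09243, 2018.

\bibitem{MT}
A.~McLennan and R.~Tourky.
\emph{From imitation games to Kakutani}.
Working paper, 2005.

\bibitem{Miranda}
C.~Miranda.
\emph{Un'osservazione su un teorema di Brouwer}.
Bollettino dell'Unione Matematica Italiana (2), 3:5--7, 1940.

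\bibitem{Nash}
J.~Nash.
\emph{Non-cooperative games}.
Annals of Mathematics, 54:286--295, 1951.

\bibitem{Strotz}
R.~Strotz.
\emph{Myopia and inconsistency in dynamic utility maximization}.
The Review of Economic Studies, 23(3):165--180, 1955.

\bibitem{Taka}
M.~Takahashi.
\emph{Equilibrium points of stochastic non-cooperative $n$-person games}.
Journal of Science of the Hiroshima University, Series A-I, 28:95--99, 1964.

\bibitem{Tych}
A.~Tychonoff.
\emph{Ein Fixpunktsatz}.
Mathematische Annalen, 111:767--776, 1935.

\end{thebibliography}
\end{document}
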